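# The Worst-Case Noise Margin of Data-Driven Interval Matrix Tubes Is Quadratic in the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much noise tolerance can be lost by the interval matrix tube of Quartullo, Garulli and Leomanni. The benchmark is the existence of a bounded robust invariant set for the closed-loop data-driven interval model. For a system with $n$ states, dividing the noise bound by a factor of order $n^2$ makes the disturbance tube at most twice as large as it would be without model uncertainty. This order cannot be reduced. For every large $n$, a single-input system and one recorded trajectory are constructed for which an invariant set exists with a noise margin of order $n^2$, yet the tube diverges for every admissible static gain. So does every offline tube of matrix sets that obeys the shift inclusion used to prove recursive feasibility. With at most $n$ inputs, and for horizons between $n^8$ and any fixed power of $n$, the sharp order is $n^{3/2}\sqrt{\log n}$.

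## I. Introduction

Robust data-driven predictive control must account for every model compatible with a noisy experiment. Matrix zonotopes give a convenient description of these models [2], and several tube-based controllers are built on them [3], [4]. The scheme of [1] encloses the models in an interval matrix and bounds their effect along the horizon offline. It has linear constraints for each horizon length, is recursively feasible, and drives the state to a set $\mathcal X_\infty$ obtained by propagating the tube indefinitely.

The terminal set of [1] is invariant for the exact uncertain dynamics, whereas the tube over-approximates them. The same mismatch motivates the adaptive horizon of [5]. Its size is not quantified in [1], nor is $\mathcal X_\infty$ shown to be bounded.

Boundedness of $\mathcal X_\infty$ turns out to be an $\ell_1$ small-gain condition. Such conditions are exact for perturbations with memory [6], while invariance concerns real, memoryless, time-varying perturbations. Two earlier lines of work are closest to this comparison. Boyd and Doyle [7] proved that the $\ell_1$ gain of a scalar system of order $n$ is at most $2n+1$ times its $H_\infty$ gain. Megretski [8] asked how conservative the $H_\infty$ test is for a real time-varying gain, and a circulant-matrix version of his question admits no dimension-free constant [9], [10]. These results do not say whether the two kinds of loss can occur in the same system, or how they accumulate over the entries of an interval matrix.

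This paper shows that the total loss is of order exactly $n^2$, and of order exactly $n^{3/2}\sqrt{\log n}$ on polynomial horizons of length at least $n^8$. The upper bounds start from a scalar frequency-response estimate. Combining it with [7] entry by entry would give $O(n^4)$; the rank-one form of the data-driven radius removes the dependence on the number of entries. The lower bounds survive a redesign of the static gain, the use of set-membership intervals, and the replacement of interval matrices by arbitrary matrix sets that satisfy the shift inclusion of [1].

Section II collects preliminary facts, and Section III reduces the tube to a scalar recursion. The results are stated in Section IV, the worst-case example is built in Section V, and Section VI concludes. The main proofs are in the Appendix.

## II. Notation and preliminaries

Absolute values and inequalities between matrices are entrywise. We write $[\![\Delta]\!]=\{E:|E|\le\Delta\}$ and $\|E\|_\Sigma=\sum_{i,l}|E_{il}|$. Sums of sets are Minkowski sums, and infinite sums are closed. The canonical basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. Stable transfer functions act on two-sided sequences, with $z^{-1}$ the unit delay. The letter $C$ denotes a positive absolute constant that may change at each occurrence.

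The following known facts will be used.

**(F1)** (Carathéodory's lemma.) If $\varphi$ is holomorphic with positive real part on the unit disc, then $|\varphi'(0)|\le2\operatorname{Re}\varphi(0)$.

**(F2)** (Hardy's inequality [11].) If $\varphi(\zeta)=\sum_{j\ge0}a_j\zeta^j$ is holomorphic on the closed unit disc, then $\sum_j|a_j|/(j+1)\le\frac12\int_0^{2\pi}|\varphi(e^{\mathrm i\theta})|\,d\theta$.

**(F3)** (Rudin–Shapiro signs [12].) If $M$ is a power of two, there are $s_0,\dots,s_{M-1}\in\{\pm1\}$ with $|\sum_ks_k\zeta^k|\le\sqrt{2M}$ for all $|\zeta|=1$.

**(F4)** Let $y$ be a nonzero centered Gaussian vector, $\mathsf m$ the median of $\|y\|_1$, and $\sigma^2=\max_{\|c\|_\infty\le1}\mathbb E(c^\top y)^2$. By [13, Thm. 4],
$$\mathbb P(\|y\|_1\le t\,\mathsf m)\le\tfrac12(2t)^{\mathsf m^2/(4\sigma^2)},\qquad 0\le t\le1 .$$
The Gaussian Poincaré inequality also gives $\mathbb E\|y\|_1\le\mathsf m+\sigma$.

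## III. Problem Formulation

### A. Data-driven interval model

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal W=[\![\overline w]\!],$$
with $n\ge2$ states, $m$ inputs and $\overline w>0$. One trajectory is recorded. The matrix $\Phi$ has columns $(x(t),u(t))$, $0\le t<T$, and full row rank, and $X_+=[x(1)\cdots x(T)]$. The data-driven model of [1] is
$$[\hat A\ \ \hat B]\oplus[\![\overline wd^\top]\!],\qquad[\hat A\ \ \hat B]=X_+\Phi^\dagger,\qquad d^\top=[d_x^\top\ d_u^\top]=\mathbf 1^\top|\Phi^\dagger|.\tag{1}$$

Given a gain $K$, let $\hat A_K=\hat A+\hat BK$, $M_K=[I\ \ K^\top]^\top$ and $W=\operatorname{diag}(\overline w)$. The closed-loop family is
$$\mathcal A=\{\hat A_K+WSH:\ |S_{il}|\le1\text{ for all }i,l\}.\tag{2}$$
Two choices of $H$ are treated together.

- **Variant (a):** $H=\operatorname{diag}(d_x+|K|^\top d_u)$. Then $\mathcal A$ is the interval matrix $\mathcal I_{A_K}$ propagated in [1].
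- **Variant (b):** $H=\operatorname{diag}(d)M_K$. Then $\mathcal A$ is the subset $\mathcal A_K$ used in [1] to define the terminal set.

The two variants agree when $K=0$. Every result below holds for each of them.

### B. Uncertainty propagation

Define
$$g_j=\|H\hat A_K^jW\|_\Sigma,\qquad\kappa_N=\sum_{j<N}g_j\quad(N\le\infty),$$
$$\theta_0=1,\qquad\theta_{j+1}=\sum_{i=0}^jg_i\theta_{j-i},\qquad r_j=\sum_{i=0}^j\theta_i|\hat A_K^{j-i}|\overline w.\tag{3}$$
The tube and its limit set are given by
$$\mathcal I^\Delta(j)=[\![r_jd^\top]\!],\qquad\mathcal B^{\mathcal W}(j)=\sum_{i<j}[\![r_i]\!],\qquad\mathcal X_\infty=\sum_{i,j\ge0}\theta_i\hat A_K^j\mathcal W.\tag{4}$$
In variant (a) these are exactly the sets of [1], because the recursion in Lemma 1 of that paper is solved by $F_j=\theta_j\overline wd^\top$. Variant (b) gives a tube contained in that one.

For nominal state-input pairs $\xi(i)$, the full cross-section is $\mathcal B^{\mathcal W}(j)\oplus\sum_{i<j}\mathcal I^\Delta(j-1-i)\xi(i)$. It lies between $\mathcal B^{\mathcal W}(j)$ and $(1+\max_id^\top|\xi(i)|)\mathcal B^{\mathcal W}(j)$.

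Let $\mathcal B^0(j)=\sum_{i<j}[\![\,|\hat A_K^i|\overline w\,]\!]$. This is the smallest box containing the prediction error when there is no model uncertainty.

**Proposition 1.** Let $\hat A_K$ be Schur.

1. If $\kappa_N<1$, then $\mathcal B^{\mathcal W}(j)\subseteq(1-\kappa_N)^{-1}\mathcal B^0(j)$ for $j\le N$.
2. For finite $N$ and $l\ge1$, one has $\mathcal B^{\mathcal W}(lN+1)\supseteq\kappa_N^l\mathcal W$.
3. If $\kappa_\infty<1$, then $\mathcal X_\infty=(1-\kappa_\infty)^{-1}\sum_j\hat A_K^j\mathcal W$. Otherwise $\mathcal X_\infty=\mathbb R^n$.

*Proof.* By (3), $\theta_j$ is the sum of $g_{j_1-1}\cdots g_{j_l-1}$ over all ordered decompositions $j=j_1+\dots+j_l$ into positive integers. Hence
$$\sum_{j\le N}\theta_j\le\sum_{l\ge0}\kappa_N^l,\qquad\sum_{j=1}^{lN}\theta_j\ge\kappa_N^l,\qquad\sum_{j\ge0}\theta_j=\sum_{l\ge0}\kappa_\infty^l.\tag{5}$$
Substitution in (3)–(4) gives the three claims. □

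### C. General offline tubes

A sequence $\mathcal T(j)$ of nonempty sets of $n\times(n+m)$ matrices is called *shift-compatible* if
$$\hat A_K^j\delta\oplus\sum_{i<j}\mathcal T(j-1-i)M_K\hat A_K^i\delta\ \subseteq\ \mathcal T(j)\xi\tag{6}$$
for all $j\ge0$, all $\xi\in\mathbb R^{n+m}$ and all $\delta\in[\![\overline wd^\top]\!]\xi$. The sets may have any shape.

The recursive feasibility proof of [1] rests on (6) and its analogue for the disturbance. Both variants satisfy these inclusions, because (3) gives $r_j=|\hat A_K^j|\overline w+\sum_{i<j}g_ir_{j-1-i}$, and $d^\top|M_K\hat A_K^i|\overline w\le g_i$.

## IV. Sharp Noise Margins

**Assumption 1.** There is a nonempty bounded set $\mathcal X_f$ with $\mathcal A\mathcal X_f\oplus\mathcal W\subseteq\mathcal X_f$.

In variant (b), this is the invariance requirement in Assumption 2 of [1], with a bounded terminal set. In variant (a), it is the same requirement for the enclosing interval matrix. A gain satisfying it is called *admissible*.

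The set $\mathcal X_f$ contains a translate of $\sum_{i<j}\hat A_K^i\mathcal W$ for each $j$, so $\hat A_K$ is Schur. It also contains a translate of $\Pi\mathcal W$ for each product $\Pi$ of matrices in $\mathcal A$, so these products are uniformly bounded.

For fixed data and gain, $\kappa_N$ is proportional to the noise bound. It is therefore the factor by which $\overline w$ must be divided to reach the threshold in Proposition 1. The next two theorems determine how large this factor can be.

**Theorem 1.** Let Assumption 1 hold. Then
$$\kappa_\infty\le Cn^2.\tag{7}$$
If also $m\le n$ and $n\le N<\infty$, then
$$\kappa_N\le C\,n^{3/2}\frac{(\log N)^{3/2}}{\log n}.\tag{8}$$

*Proof.* See Appendix.

In particular, suppose that Assumption 1 holds with $\overline w$ multiplied by $2Cn^2$, where $C$ is the constant in (7). Then $\mathcal X_\infty$ is bounded and $\mathcal B^{\mathcal W}(j)\subseteq2\mathcal B^0(j)$ for all $j$. This conclusion does not depend on the horizon, the number of inputs or the time constants.

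**Theorem 2.** There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $n^8\le N<\infty$, and set
$$\Gamma=c_0\,n^{3/2}\min\{n,\log N\}^{1/2}.$$
There exist a single-input system of order $n$, a trajectory with $T=n+1$ and a bound $\overline w>0$ such that:

1. Model (1) is the smallest interval matrix containing all systems compatible with the data, so it equals the set-membership model of [1].
2. The gain $K=0$ is admissible, and remains so when $\overline w$ is replaced by $\Gamma\overline w$.
3. Every admissible gain has $\kappa_N\ge2$, and hence $\mathcal X_\infty=\mathbb R^n$.
4. For every admissible gain, every shift-compatible tube satisfies $\sum_{j<lN}\sup_{E\in\mathcal T(j)}E_{22}\ge2^l$ for all $l\ge1$.

*Proof.* See Section V and Appendix.

**Corollary 1.** Let $\Gamma^*(n,N)$ be the supremum of $\kappa_N$ over all datasets, noise bounds and admissible gains with $m\le n$. As $n\to\infty$,
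$$\Gamma^*(n,N)=\begin{cases}\Theta(n^2),&e^n\le N\le\infty,\\[2pt] \Theta\big(n^{3/2}\sqrt{\log n}\big),&n^8\le N\le n^a,\end{cases}$$
where $a\ge8$ is fixed and the constants in the second line may depend on $a$.

*Proof.* The upper bounds are Theorem 1. The example of Theorem 2, with $K=0$ and noise bound $\Gamma\overline w$, has $\kappa_N\ge2\Gamma$. The case $N=\infty$ follows by monotonicity in $N$. □

With $K=0$, large enough constraint sets and an initial state in $\mathcal X_f$, the example meets all the assumptions of [1]. The theorems of that paper remain true, but the limit set $\mathcal X_\infty$ carries no information, although the exact disturbance tube is bounded. By item 4, a finer set representation cannot prevent the divergence as long as (6) is retained.

## V. A Worst-Case Example

The construction starts from a damped delay whose length may vary by one step in either direction. A maximum principle keeps it stable, although its frequency response has a peak of order $n$. Stability survives a small relative modulation of this peak. The modulation is then chosen to make the impulse response large in $\ell_1$.

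### A. The uncertain loop

Let
$$q=\lfloor(n-1)/4\rfloor,\qquad J=\min\{q,\lfloor\tfrac18\log_2N\rfloor\},$$
and let $M$ be the power of two with $q/2<JM\le q$. Put $\omega=2\pi/q$, $\rho=1-q^{-2}$ and
$$P(z)=\tfrac12(z^{1-q}+z^{-1-q}),\qquad D(z)=\tfrac12(z^{1-q}-z^{-1-q}).$$
For $0\le l<J$ and $0\le k<M$, define the resonators
$$F_{lk}(z)=\frac{\lambda_l}{1-e^{-\lambda_l+\mathrm i\omega_{lk}}z^{-1}},\qquad\lambda_l=2^{-l}q^{-6},\qquad\omega_{lk}=\omega+(lM+k)q^{-5}.$$
With the signs of (F3), let $F_+=\sum_{l,k}s_kF_{lk}$ and $F(z)=F_+(z)+\overline{F_+(\bar z)}$. The loop transfer function is
$$f=\frac{\rho D}{1-\rho P}\,(1+\epsilon F),\tag{9}$$
where $\epsilon>0$ is a small absolute constant, fixed in Lemma 2. This function is real and stable, has order at most $3q+1\le n$, and is $O(z^{1-q})$ at infinity.

The points
$$z_{lk}=e^{\lambda_l+\mathrm i\omega_{lk}},\qquad z'_{lk}=e^{2\lambda_l+\mathrm i\omega_{lk}}\tag{10}$$
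will certify that its impulse response is large.

### B. The plant

Write $f=b(z)/a(z)$, with $a$ real, monic and Schur of degree $n$, inserting a common power of $z$ if needed. Identify $\mathbb R^n$ with the polynomials of degree less than $n$. Let $A$ be multiplication by $z$ modulo $a$, and let $c^\top x$ be the coefficient of $z^{n-1}$ in $x$. Then
$$c^\top(zI-A)^{-1}x=x(z)/a(z).\tag{11}$$

The points (10) and their conjugates number $4JM\le n-1$. Let $B$ be the real monic polynomial of degree $n-1$ that vanishes at them and has its remaining zeros at $2$. As in $\ell_1$ optimal control [14], these unstable zeros impose interpolation constraints that stabilizing feedback cannot alter.

Since $b\ne0$ and $c^\top b=0$, there are state coordinates in which $b=e_1$ and $c=e_2$. All intervals refer to these coordinates.

### C. The data

Let $Z=A-Bc^\top A$. Since $c^\top B=1$, the matrix $Z$ maps $\mathbb R^n$ into $\ker c^\top$. On that subspace it acts as multiplication by $z$ modulo $B(z)$, which is invertible because $B(0)\ne0$. Hence $Z$ has a null vector $x^\circ$ with $c^\top x^\circ\ne0$.

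Let $\bar x$ be the constant polynomial $1$. For a small $\eta>0$, record the disturbance-free trajectory
$$x(0)=x^\circ+\bar x/\eta,\qquad u(t)=-c^\top Ax(t)\ \ (t<n),\qquad u(n)=-c^\top Ax(n)+1/\eta,\tag{12}$$
and take $\overline w=(e_1+\eta\mathbf 1)/\Gamma$. The scale of $x^\circ$ and the value of $\eta$ are fixed in the Appendix.

## VI. Conclusions

Relative to robust invariance, the data-driven interval tube loses a worst-case factor of order $n^2$ in noise tolerance. No shift-compatible tube improves this order, so a better guarantee must give up inclusion (6). On polynomial horizons of length at least $n^8$, with at most $n$ inputs, the order is $n^{3/2}\sqrt{\log n}$.

These are worst-case statements. The constants are large and have not been optimized, and the example has slow modes and ill-conditioned data. The upper bounds use the rank-one radius in (1) and are not claimed for general set-membership intervals. The sharp order remains open for $N<n^8$. Between polynomial and exponential horizons, the bounds differ by at most a factor of order $\log N/\log n$.

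## Appendix

### A. Auxiliary material

In parts A and B, the symbols $A,W,H$ denote arbitrary real matrices of compatible sizes, with $A$ of size $n\times n$. Call the realization
$$G(z)=H(zI-A)^{-1}W=\sum_{j\ge0}G_jz^{-j-1}$$
*robust* if products of the matrices $A+WSH$, with $S$ real and $|S_{il}|\le1$, tend to zero uniformly as their length grows. If $G$ is robust, so are $G^\top$, $G(Rz)$ for $R\ge1$, and $c^\top Gb$ for real vectors with $\|b\|_\infty,\|c\|_\infty\le1$.

For robust $G$ and a bounded real sequence $v$, with $y=Gv$,
$$\|v(t)\|_\infty\le\|y(t)\|_1\ \text{ for all }t\in\mathbb Z\quad\Longrightarrow\quad v=0.\tag{13}$$
To see this, take $S(t)=v(t)\operatorname{sign}(y(t))^\top/\|y(t)\|_1$, or $S(t)=0$ if $y(t)=0$. The bounded state sequence solves $x(t+1)=(A+WS(t)H)x(t)$ on all of $\mathbb Z$. It therefore vanishes, and so do $y$ and $v$.

**Lemma 1.** If $f$ is scalar and robust, then $|f(z)|\le Cn$ for $|z|\ge1$.

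*Proof.* **Step 1: a peak forces large values at its odd harmonics.** Let $\sin\omega\ne0$, $f_j=f(e^{\mathrm ij\omega})$ and $L=|f_1|$. We claim that
$$\mu:=\max\{1,|f_j|\}>L/(13j)\qquad\text{for odd }j\ge1.\tag{14}$$
Suppose not, and set
$$\beta=\frac{\operatorname{Re}(\mathrm iL/f_1)}{1-\operatorname{Re}f_j\operatorname{Re}(1/f_1)},\qquad\alpha=-\beta\operatorname{Re}f_j.$$
Then $|\beta|\le2$ and $|\alpha|\le2\mu$. Define
$$U(\theta)=\operatorname{Re}\frac{(\alpha-\mathrm iL)e^{\mathrm i\theta}}{f_1}+\beta\cos j\theta,\qquad Y(\theta)=L\sin\theta+\alpha\cos\theta+\beta\operatorname{Re}(f_je^{\mathrm ij\theta}).$$
The input $U(\omega t)$ produces the output $Y(\omega t)$.

Both $U$ and $Y-L\sin\theta$ vanish at $0$, and hence on $\pi\mathbb Z$ because $j$ is odd. Their derivatives are bounded by $4j\mu$, so both functions are bounded in modulus by $2\pi j\mu|\sin\theta|$. Since $L\ge13j\mu>4\pi j\mu$, it follows that $|U|\le|Y|$ and $Y(\omega)\ne0$. This contradicts (13).

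**Step 2: an average bound.** Let $p_\varrho(\phi)=(1-\varrho^2)/|1-\varrho e^{\mathrm i\phi}|^2$. We claim that, for every integer $q\ge1$ and every $0<\varrho<1$,
$$\frac1{2\pi}\int_0^{2\pi}\log\max\{1,|f(e^{\mathrm i\theta})|\}\,p_\varrho(q\theta)\,d\theta\le\log4.\tag{15}$$
For $s\in[-1,1]$, the function $1-sf(z)=\det(zI-A-sWH)/\det(zI-A)$ has no zeros in $|z|\ge1$. Thus
$$\psi(z)=\frac1{2\pi}\int_0^{2\pi}\log|2-2f(z)\cos\phi|\,d\phi$$
is harmonic there, including at infinity.

When $f(z)\ne0$, Jensen's formula gives $\psi=\log|f\zeta_1|$, where $\zeta_1$ is a root of largest modulus of $f\zeta^2-2\zeta+f$. The roots have product $1$ and sum $2/f$. Hence $\psi\ge\log\max\{1,|f|\}$, which also holds when $f(z)=0$.

Put $R=\varrho^{-1/q}$ and $z_k=Re^{2\pi\mathrm ik/q}$. On $q$-periodic sequences, $f(Rz)$ acts as a real circulant matrix $\mathcal F$ with eigenvalues $f(z_k)$. We use a determinant argument familiar from the theory of the sign-real spectral radius [15]. By (13), $\det(I-S\mathcal F)$ is nonzero, and hence positive, on the cube of real diagonal matrices with $|S|\le I$. It is affine in each diagonal entry, and its average over the $2^q$ vertices is $1$. It is therefore at most $2^q$ on the cube.

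Taking $S=(\cos\phi)I$ and integrating gives $q^{-1}\sum_k\psi(z_k)\le\log4$. Now (15) follows from Poisson's formula and the identity $q^{-1}\sum_kp_{1/R}(\theta-2\pi k/q)=p_\varrho(q\theta)$.

**Step 3: counting.** Let $\Lambda=e^{70}$, and suppose that $|f(e^{\mathrm i\omega})|>104n\Lambda$ for some $\omega$. By continuity, $\omega/\pi$ may be taken irrational. By (14), $|f|>\Lambda$ at the $4n$ distinct angles $j\omega$, with $j$ odd and $0<j<8n$.

Let $\tau$ be the smallest circular distance between two of these angles. Then $\tau=\operatorname{dist}(q\omega,2\pi\mathbb Z)$ for some $1\le q<8n$, and the arcs $[j\omega,j\omega+\tau)$ are disjoint. The equation $|f|=\Lambda$ has at most $2n$ solutions on the unit circle. Hence $|f|>\Lambda$ throughout at least $2n$ of the arcs.

On these arcs, $\operatorname{dist}(q\theta,2\pi\mathbb Z)\le(j+q)\tau\le16n\tau=:\alpha$. With $\varrho=1/(1+\alpha)$, this gives
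$$p_\varrho(q\theta)\ge\frac{1-\varrho^2}{(1-\varrho)^2+\varrho\alpha^2}=\frac1\alpha .$$
The left side of (15) is then at least $70\cdot2n\tau/(2\pi\alpha)=70/(16\pi)>\log4$, a contradiction. The maximum principle extends the bound to $|z|\ge1$. □

The next two lemmas concern the function (9), in the notation of Section V, with $q$ sufficiently large. Let $|z|\ge1$, and let $\phi_{lk}$ be the circular distance from $\arg z$ to $\omega_{lk}$. Since $|1-e^{\mathrm i\phi}|\le2|1-\varrho e^{\mathrm i\phi}|$ for $0\le\varrho\le1$,
$$|F_{lk}(z)|\le\min\{2,\ \pi q^{-6}/\phi_{lk}\}.\tag{16}$$
There are at most $q$ frequencies, spaced by $q^{-5}$. Apart from the nearest one, they contribute $O(q^{-1}\log q)$ in total to $\Sigma(z):=\sum_{l,k}|F_{lk}(z)|$. In particular, $\Sigma\le3$ and $|F|\le6$.

**Lemma 2.** There is an absolute constant $\epsilon>0$ with the following property. If real sequences $u,u_0\in\ell_2(\mathbb Z)$ satisfy $u(t)=\delta(t)(fu)(t)+u_0(t)$ with $\delta(t)\in[-1,1]$, then $\|u\|_2\le C_q\|u_0\|_2$, where $C_q$ depends only on $q$.

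*Proof.* For $|z|=1$, put $\nu=|z-e^{\mathrm i\omega}|$, so that $\nu\le\phi_{lk}+q^{-4}$. From (16) and $P(e^{\mathrm i\omega})=\cos\omega$,
$$\nu\Sigma\le\pi q^{-5}+q^{-4}\Sigma,\qquad|1-\rho P|\le\min\{2,\ Cq^{-2}+q\nu\}.$$
Consequently,
$$|1-\rho P|\,\Sigma\le Cq^{-2},\qquad\nu\,|1-\rho P|\,\Sigma\le Cq^{-5}.\tag{17}$$

Let $v=(1-\rho P)^{-1}u$, $\tilde v=(1+\epsilon F)v$ and $h=(1-\rho P)F_+v$. The loop equation becomes
$$\tilde v(t)=\rho\Big[\tfrac{1+\delta(t)}2\tilde v(t-q+1)+\tfrac{1-\delta(t)}2\tilde v(t-q-1)\Big]+u_0(t)+2\epsilon\operatorname{Re}h(t).$$
The bracket is a convex combination, and $\tilde v$ is bounded. Iteration gives
$$|\tilde v(t)|\le\sum_{i\ge0}\rho^i\max_{0\le s\le2qi}\big(|u_0(t-s)|+2\epsilon|h(t-s)|\big).\tag{18}$$

Consecutive values of $|h|$ differ by at most $|h(t)-e^{\mathrm i\omega}h(t-1)|$. By Parseval's identity and (17),
$$\Big\|\max_{0\le s\le\ell}|h(\cdot-s)|\Big\|_2\le\|h\|_2+\ell\,\|(1-e^{\mathrm i\omega}z^{-1})h\|_2\le C(q^{-2}+\ell q^{-5})\|v\|_2 .$$
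The corresponding norm for $u_0$ is at most $(\ell+1)\|u_0\|_2$. Since $\sum_i\rho^i=q^2$ and $\sum_ii\rho^i\le q^4$, inequality (18) yields
$$(1-6\epsilon)\|v\|_2\le\|\tilde v\|_2\le C\epsilon\|v\|_2+C_q\|u_0\|_2 .$$
Choose $\epsilon$ with $(6+C)\epsilon\le1/2$. The claim follows from $\|u\|_2\le2\|v\|_2$, after enlarging $C_q$. □

**Lemma 3.** Let $\tilde f=\sum_j\tilde f_jz^{-j-1}$ have summable coefficients and agree with $f$ at the points (10). If $c_0$ is small enough, then
$$\sum_j|\tilde f_j|e^{-\lambda_{J-1}j}\ge6\Gamma.$$

*Proof.* Each point (10) has the form $e^{\mathrm i\omega+\zeta}$ with $|\zeta|\le2q^{-4}$. There $P=\cos\omega+O(q^{-3})$ and $D=\mathrm i\sin\omega+O(q^{-4})$, so
$$\frac{\rho D}{1-\rho P}=\frac{2\pi\mathrm i\,q}{1+2\pi^2}\,(1+o(1)).$$
Also $F(z_{lk})=s_k/2+o(1)$ and $F(z'_{lk})=s_k/3+o(1)$, since by (16) the other resonators and all the conjugate ones contribute $o(1)$. The errors are uniform in $l$, $k$ and $N$ as $q\to\infty$. As $\epsilon$ is fixed,
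$$\Big|\sum_{l,k}s_k\big(f(z_{lk})-f(z'_{lk})\big)\Big|\ge qJM/C.$$

The sum on the left equals $\sum_j\tilde f_j\Psi(j+1)$, where
$$\Psi(t)=\sum_l(e^{-\lambda_lt}-e^{-2\lambda_lt})\sum_ks_ke^{-\mathrm i\omega_{lk}t}.$$
By (F3), each inner sum has modulus at most $\sqrt{2M}$. The outer coefficients are nonnegative and telescope, because $2\lambda_l=\lambda_{l-1}$. Hence $|\Psi(t)|\le\sqrt{2M}e^{-\lambda_{J-1}t}$.

The sum in the lemma is therefore at least $qJ\sqrt M/C$. Since $JM>q/2$, it is at least $q^{3/2}\sqrt J/C$. The definitions of $q$ and $J$ give the claim. □

### B. Proof of Theorem 1

Let $G(z)=H(zI-\hat A_K)^{-1}W$, so that $g_j=\|G_j\|_\Sigma$. Products of matrices in (2) are bounded, so $G(Rz)$ is robust for every $R>1$. By letting $R\downarrow1$, it suffices to prove (7) and (8) for robust $G$.

By Lemma 1, there is $h_0=Cn$ such that
$$|c^\top G(z)b|\le h_0\quad\text{for }|z|\ge1\text{ and real }b,c\text{ with }\|b\|_\infty,\|c\|_\infty\le1.\tag{19}$$

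**Case 1 (infinite horizon).** The argument adapts the rational Bernstein inequality [16] to the norm $\|\cdot\|_\Sigma$.

Separating real and imaginary parts in (19) gives $\|G(z)v\|_1\le4h_0\|v\|_\infty$ for complex $v$. Let $S$ be a complex matrix whose entries have modulus $1/(4h_0)$. For $|s|<1$ and $|z|\ge1$, the matrix $sSG(z)$ is a strict contraction in the maximum norm. Thus all roots $\lambda_i(s)$ of
$$\chi_s(z)=\det(zI-A-sWSH)=\chi_0(z)\det(I-sSG(z))$$
lie in the open unit disc.

Fix $|z|=1$. The function
$$\varphi(s)=\frac{2z\chi_s'(z)}{\chi_s(z)}-n=\sum_{i=1}^n\frac{z+\lambda_i(s)}{z-\lambda_i(s)}$$
is holomorphic with positive real part, and $\varphi'(0)=-2z\operatorname{tr}(SG'(z))$. Apply (F1), choosing the phases of $S$ to align all terms of the trace. This gives
$$\|G'(z)\|_\Sigma\le4h_0\sum_{i=1}^n\frac{1-|\lambda_i(0)|^2}{|z-\lambda_i(0)|^2}.$$
Each summand has mean one on the unit circle. Applying (F2) to each entry of $\sum_j(j+1)G_j\zeta^j$ yields
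$$\kappa_\infty\le\tfrac12\int_0^{2\pi}\|G'(e^{\mathrm i\theta})\|_\Sigma\,d\theta\le4\pi nh_0,$$
which is (7).

**Case 2 (finite horizon).** If $N>e^n$, then (8) follows from (7). Assume $n\le N\le e^n$, and put
$$k=\frac{\log N}{\log n}\ge1,\qquad Q=N^2,\qquad R=e^{1/N}.$$
Since $m\le n$, the matrix $G$ has at most $2n$ rows and columns. On $Q$-periodic sequences, $G(Rz)$ acts as a block circulant matrix $\mathcal G$, namely
$$(\mathcal Gv)(t)=\sum_{j<Q}\tilde G_jv(t-1-j),\qquad\tilde G_j=R^{-1}H(A/R)^j\big(I-(A/R)^Q\big)^{-1}W.\tag{20}$$
Both $\mathcal G$ and $\mathcal G^\top$ satisfy (13), the latter by time reversal and robustness of $G^\top$.

*A Gaussian estimate.* Call a periodic random sequence *normalized* if it is centered Gaussian, its law is invariant under time shifts, and all its entries have variance at most one. Let $v$ be normalized, let $y$ be $\mathcal Gv$ or $\mathcal G^\top v$, and define $\mathsf m$ and $\sigma$ for $y(0)$ as in (F4). We claim that
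$$\sum_l\big(\mathbb Ey_l(0)^2\big)^{1/2}\le C(n+\sqrt k\,\sigma).\tag{21}$$

We may assume $\sigma>0$. The probability that some entry of $v$ exceeds $3\sqrt n$ in modulus is at most $4nQe^{-9n/2}<1/2$. Outside this event, (13) forces $\|y(t)\|_1\le3\sqrt n$ for some $t$. By shift invariance,
$$\mathbb P(\|y(0)\|_1\le3\sqrt n)\ge1/(2Q).$$
If $\mathsf m\ge6n$, then (F4) gives $n^{\mathsf m^2/(8\sigma^2)}\le Q=n^{2k}$. Hence $\mathsf m\le\max\{6n,4\sqrt k\sigma\}$ in all cases. The left side of (21) equals $\sqrt{\pi/2}\,\mathbb E\|y(0)\|_1\le\sqrt{\pi/2}(\mathsf m+\sigma)$, which proves the claim.

*Bounding $\sigma$.* Let $y=\mathcal Gv$ with $\sigma>0$, let $c$ attain the maximum defining $\sigma$, and put $\zeta(t)=c^\top y(t)/\sigma$. The sequence $c\zeta$ is normalized. By (19), Parseval's identity and shift invariance, $y'=\mathcal G^\top(c\zeta)$ satisfies $\mathbb E(b^\top y'(0))^2\le h_0^2$ whenever $\|b\|_\infty\le1$. Applying (21) to $y'$ gives
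$$\sigma=\frac1Q\mathbb E\langle c\zeta,\mathcal Gv\rangle=\mathbb E\,v(0)^\top y'(0)\le\sum_i\big(\mathbb Ey_i'(0)^2\big)^{1/2}\le Cn\sqrt k .$$
Substituting back into (21), we obtain, for every normalized $v$ and $y=\mathcal Gv$,
$$\sum_l\big(\mathbb Ey_l(0)^2\big)^{1/2}\le\gamma:=Cnk.\tag{22}$$

*Diagonal scaling.* Consider the maximum of $Q^{-1}\mathbb E\langle v',\mathcal Gv\rangle$ over the joint covariances of periodic sequences $v,v'$. The constraints are $\mathbb E\|v_i\|_2^2\le Q$ and $\mathbb E\|v'_l\|_2^2\le Q$ for each component, with norms taken over one period. This is a strictly feasible semidefinite program.

Averaging a covariance over time shifts preserves the objective and the constraints. We may therefore take $v$ and $v'$ normalized, and (22) bounds the value by $\gamma$. By semidefinite duality, there are positive numbers $\alpha_i,\beta_l$ with $\sum_i\alpha_i+\sum_l\beta_l\le2\gamma$ such that
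$$\langle v',\mathcal Gv\rangle\le\sum_i\alpha_i\|v_i\|_2^2+\sum_l\beta_l\|v'_l\|_2^2\qquad\text{for all }v,v'.$$
The block circulant with blocks $E_j=\operatorname{diag}(\beta)^{-1/2}\tilde G_j\operatorname{diag}(\alpha)^{-1/2}$ thus has spectral norm at most $2$.

*Using the order of the system.* Since $2N\le Q$, the Hankel matrix $[E_{s+t}]_{0\le s,t<N}$ is a submatrix of this circulant, up to a permutation of columns. By (20), its rank is at most $n$. Its squared Frobenius norm is therefore at most $4n$, and so
$$\sum_{j<N}(j+1)\|E_j\|_F^2\le4n.$$
By the Cauchy–Schwarz inequality, $\|\tilde G_j\|_\Sigma\le(\sum_i\alpha_i\sum_l\beta_l)^{1/2}\|E_j\|_F\le\gamma\|E_j\|_F$. A second application, over $j$, gives
$$\sum_{j<N}\|\tilde G_j\|_\Sigma\le2\gamma\sqrt{n(1+\log N)}.$$
Finally, $\tilde G_j=\sum_{l\ge0}R^{-j-lQ-1}G_{j+lQ}$, so the left side is at least $e^{-1}\kappa_N-e^{-N}\kappa_\infty$. By (7) and $N\ge n$, the term $e^{-N}\kappa_\infty$ is at most $C$. This proves (8). □

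### C. Proof of Theorem 2

We use the plant and data of Section V, with $n_0$ so large that $\Gamma\ge1$.

**The model.** In (12), $x(t)=Z^t\bar x/\eta$ for $1\le t\le n$. The columns of $\Phi$ therefore have the form
$$\varphi^\circ+\varphi_0/\eta,\quad\varphi_1/\eta,\quad\dots,\quad\varphi_n/\eta,$$
where $\varphi^\circ=(x^\circ,-c^\top Ax^\circ)$ and the $\varphi_t$ do not depend on $\eta$ or $x^\circ$.

The vectors $Z\bar x,\dots,Z^{n-1}\bar x$ form a basis of $\ker c^\top$, being the image under $Z$ of $1,z,\dots,z^{n-2}$. Thus $\varphi_1,\dots,\varphi_{n-1}$ form a basis of $\{(x,-c^\top Ax):c^\top x=0\}$. This space contains $\varphi_0$ but not $\varphi_n$. It follows that $\varphi_1,\dots,\varphi_n$ form a basis of the hyperplane $\{\xi\in\mathbb R^{n+1}:\xi_2=0\}$, which does not contain $\varphi^\circ$. Hence
$$\Phi=[\varphi^\circ\ \varphi_1\cdots\varphi_n]\operatorname{diag}(1,\eta^{-1}I)\,U,$$
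with $U$ unit triangular and independent of $\eta$ and $x^\circ$.

So $\Phi$ is invertible, and $\Phi^{-1}\to U^{-1}e_1e_2^\top/(c^\top x^\circ)$ as $\eta\to0$. Scale $x^\circ$ so that $c^\top x^\circ=\|U^{-1}e_1\|_1$. Then
$$[\hat A\ \ \hat B]=[A\ \ B],\qquad d\to e_2,\qquad\Gamma\overline w\to e_1\qquad(\eta\to0).\tag{23}$$
Since $\Phi$ is square, the compatible systems are exactly $(X_+\oplus[\![\overline w\mathbf 1^\top]\!])\Phi^{-1}$. Their interval hull is (1), which proves item 1.

**Admissibility of $K=0$.** Consider $x(t+1)=(A+\delta(t)bc^\top)x(t)$ for $t\ge0$, where $\delta$ has finite support and $|\delta(t)|\le1$. Let $u=\delta\,c^\top x$, extended by zero to $t<0$. By (11), $u$ satisfies the equation of Lemma 2, with $u_0(t)=\delta(t)c^\top A^tx(0)$ for $t\ge0$ and $u_0(t)=0$ otherwise. Since $A$ is Schur,
$$V(x(0))=\sup_\delta\Big(\sum_{t\ge0}\|x(t)\|_2^2\Big)^{1/2}$$
is finite.

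The function $V$ is a norm, and $V((A+\delta bc^\top)x)^2\le V(x)^2-\|x\|_2^2$ for $|\delta|\le1$. The matrices $A+\delta e_1e_2^\top$ are therefore uniform strict contractions for $V$. By (23), so are all matrices in $A\oplus[\![\Gamma\overline wd_x^\top]\!]$ when $\eta$ is small. Fix such an $\eta$, with $d_2\ge1/2$. A large ball of $V$ satisfies Assumption 1 for the noise bound $\Gamma\overline w$, and hence also for $\overline w$. This proves item 2.

**Arbitrary gains.** Let $K$ be admissible, and put $\tilde f_j=e_2^\top\hat A_K^je_1$. The resolvent identity and (11) give
$$\sum_j\tilde f_jz^{-j-1}=f(z)+\frac{B(z)}{a(z)}K(zI-\hat A_K)^{-1}b,\qquad|z|\ge1.$$
The last term vanishes at the points (10), so Lemma 3 applies.

Let $g'_j=d_2\overline w_1|\tilde f_j|$. The $(2,1)$ entry of $H\hat A_K^jW$ shows that $g'_j\le g_j$ in both variants. Since $d_2\overline w_1\ge1/(2\Gamma)$, Lemma 3 gives
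$$\sum_jg'_je^{-\lambda_{J-1}j}\ge3.$$
Moreover, $\lambda_{J-1}N\ge q^{-6}N^{7/8}\ge n$. By (7), the terms with $j\ge N$ contribute at most $Cn^2e^{-n}\le1$. Therefore
$$\kappa_N\ge\sum_{j<N}g'_j\ge2.\tag{24}$$
Together with Proposition 1, this proves item 3.

**Arbitrary tubes.** Let $\theta'_j$ solve recursion (3) with $g'$ in place of $g$. We show by induction on $j$ that every shift-compatible tube satisfies
$$\sup_{E\in\mathcal T(j)}e_2^\top E\xi\ge\theta'_{j+1}|\xi_2|\qquad\text{for all }\xi.\tag{25}$$
In (6), take $\delta=\pm d_2\overline w_1|\xi_2|e_1$, with the sign chosen so that $e_2^\top\hat A_K^j\delta=g'_j|\xi_2|$. The second entry of $M_K\hat A_K^i\delta$ has modulus $g'_i|\xi_2|$. By (6) and the induction hypothesis, the left side of (25) is at least
$$\Big(g'_j+\sum_{i<j}\theta'_{j-i}g'_i\Big)|\xi_2|=\theta'_{j+1}|\xi_2|.$$
For $j=0$ the sum is empty, so this also starts the induction.

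Take $\xi=e_2$ in (25), sum over $j<lN$, and apply (5) to $\theta'$. With (24), this gives item 4. □
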